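# THE DOMAIN OF THE LIMITING SUBJET AND THE FAILURE OF THE EXACT SUM RULE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how small the set of points at which a function on $\mathbb R^n$ has a limiting subjet of order two can be. Its least Hausdorff dimension is $1+(n-1)\alpha$ for functions of class $C^{1,\alpha}$, $0<\alpha<1$, and $1$ for locally Lipschitz functions. The exact sum rule of Ioffe and Penot holds everywhere for $C^{1,1}$ functions. We show that for $n\ge2$ it can fail at every point as soon as the gradients are allowed a modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$. For $n\ge3$ the two summands can be $f$ and $-f$; for $n\le2$ and $f$ of class $C^1$ they cannot. As a consequence, for $n\ge 3$ a single function of class $C^{1,\omega}$ can be a viscosity solution of a continuous degenerate elliptic equation $F(x,\nabla^2f)=c$ for a whole interval of constants $c$.

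## 1. INTRODUCTION

Limiting constructions serve two purposes in nonsmooth analysis: they exist at points where the Fréchet objects do not, and they obey exact rather than fuzzy calculus rules. At order one both aims are achieved for all locally Lipschitz functions on $\mathbb R^n$. At order two, Ioffe and Penot [11] proved the sum rule

$$\bar\partial^2(f_1+f_2)(x)\subset\bar\partial^2f_1(x)+\bar\partial^2f_2(x)\tag{1}$$

for limiting subjets under a qualification condition, which is automatic when one summand is of class $C^{1,1}$. Some condition is needed, as the functions $\pm|x|^{3/2}$ show at the origin. This example, however, has only one bad point. Since the limiting subjet is the closure of an object which exists on a dense set, one might expect bad points to be exceptional, at least for functions of class $C^{1,\alpha}$.

For $C^1$ functions on the line this is so. Our purpose is to show that it is false in all higher dimensions, and to measure by how much. For each modulus of continuity $\omega$ we find exactly which Hausdorff measures must charge the domain of the limiting subjet of a $C^{1,\omega}$ function; the critical gauge is $t\,\omega(t)^{n-1}$ (Theorem 5.1). When $n\ge2$ and $\omega(t)/t\to\infty$, we construct two $C^{1,\omega}$ functions for which, at every point, the right side of (1) is empty while the left side contains all symmetric matrices (Theorem 5.3). For the same moduli, (1) can fail everywhere with $f_2=-f_1$ if and only if $n\ge3$ (Theorem 5.4).

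The positive results come from the Moreau envelope and, in the plane, from a bound on the number of saddle points with a given slope. In the constructions the difficulty is that each new oscillation tends to create subhessians which are bounded below and accumulate everywhere. We prevent this by oscillating only across a direction in which concavity has already been gained. For $f$ and $-f$ two such directions must be kept at once, and we carry them along as coordinate fields of a chart which is corrugated at each step.

## 2. DEFINITIONS AND FIRST PROPERTIES

Throughout, $X=\mathbb R^n$, with inner product $(u|v)$ and open balls $B(x,r)$. The space $L_s(X)$ of symmetric operators carries the operator norm, and $\lambda(A)$, $\Lambda(A)$ are the least and the greatest eigenvalue of $A$. Lebesgue measure is written $|E|$. Unless otherwise stated, functions are real-valued and locally Lipschitz on $X$.

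**Definition 2.1** ([4], [11]). The *Fréchet subjet* $\partial^2_-f(x)$ consists of the pairs $(x^*,A)\in X\times L_s(X)$ such that
$$f(x+v)\ge f(x)+(x^*|v)+\tfrac12(Av|v)+o(\|v\|^2).$$
The *limiting subjet* $\bar\partial^2f(x)$ consists of the limits of sequences $(x_j^*,A_j)\in\partial^2_-f(x_j)$ with $x_j\to x$. We set
$$D(f)=\{x:\bar\partial^2f(x)\ne\emptyset\}.$$

Both subjets are stable under decreasing $A$, and the graph of $\bar\partial^2f$ is closed. In either subjet, $\|x^*\|$ is at most the local Lipschitz constant of $f$, and $x^*=\nabla f(x)$ if $f$ is $C^1$. We shall use the upper semicontinuous function
$$\mu_f(x)=\inf_{r>0}\ \sup\{\lambda(A):u\in B(x,r),\ (u^*,A)\in\partial_-^2f(u)\}\in[-\infty,\infty].$$

**Proposition 2.1.** (a) *A real number $a$ satisfies $a\le\mu_f(x)$ if and only if $(x^*,aI)\in\bar\partial^2f(x)$ for some $x^*$. In particular $D(f)=\{\mu_f>-\infty\}$.*

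(b) *Suppose $C^2$ functions $f_j$ converge uniformly to $f$, and $\lambda(\nabla^2f_j)\le a$ for all large $j$, where $a$ is a continuous function. Then $\mu_f\le a$.*

*Proof.* (a) If $a\le\mu_f(x)$, there are $x_j\to x$ and $(x_j^*,(a-1/j)I)\in\partial_-^2f(x_j)$, and $(x_j^*)$ is bounded. The converse follows from the definitions.

(b) Let $(x^*,A)\in\partial^2_-f(x)$ and $\varepsilon>0$. Put $q(u)=(x^*|u)+\frac12((A-\varepsilon I)(u-x)|u-x)$. Then $f-q$ has a strict local minimum at $x$, so $f_j-q$ has local minima at points $x_j\to x$. Hence $\lambda(A)-\varepsilon\le\lambda(\nabla^2f_j(x_j))\le a(x_j)$ for large $j$. Thus $\lambda(A)\le a(x)$, and the continuity of $a$ gives the claim. $\square$

Let $f$ be $L$-Lipschitz on $X$ and let $\tau>0$. Set
$$f_\tau(x)=\min_y\Big(f(y)+\frac{\|x-y\|^2}{2\tau}\Big),\qquad\sigma_\tau(x)=\tfrac12\|x\|^2-\tau f_\tau(x).$$
The function $\sigma_\tau$ is a supremum of affine functions, hence convex. By Alexandrov's theorem ([13], Theorems 13.2 and 13.51) there is a Borel set $\Omega_\tau$ of full measure at whose points $\sigma_\tau$ has a second order expansion and $\nabla\sigma_\tau$ is differentiable relative to its domain. The following fact is standard (cf. [4]).

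**Lemma 2.2.** *For $x\in\Omega_\tau$ let $T(x)=\nabla\sigma_\tau(x)=x-\tau\nabla f_\tau(x)$. Then*
$$(\nabla f_\tau(x),\nabla^2f_\tau(x))\in\partial_-^2f(T(x)),\qquad\|\nabla f_\tau(x)\|\le L.$$

*Proof.* A minimizer $y$ in the definition of $f_\tau(x)$ is a subgradient of $\sigma_\tau$ at $x$, so $y=T(x)$. Using $y+v$ as a competitor for $f_\tau(x+v)$ gives $f(y+v)-f(y)\ge f_\tau(x+v)-f_\tau(x)$. $\square$

**Definition 2.2.** A *gauge* is a continuous nondecreasing function $h:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. The Hausdorff measure built from the sums $\sum h(\operatorname{diam}E_j)$ is written $\mathcal H^h$, or $\mathcal H^1$ if $h(t)=t$. A *modulus* is a concave gauge $\omega$. A $C^1$ function $f$ belongs to $C^{1,\omega}$ if
$$[\nabla f]_\omega=\sup_{x\ne y}\frac{\|\nabla f(x)-\nabla f(y)\|}{\omega(\|x-y\|)}<\infty.$$
We set $h_\omega(t)=t\,\omega(t)^{n-1}$.

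By concavity $\omega(t)/t$ is nonincreasing. Thus either it is bounded, and the functions in $C^{1,\omega}$ are of class $C^{1,1}$, or
$$\omega(t)/t\to\infty\quad\text{as }t\to0.\tag{2}$$

## 3. EXISTENCE OF LIMITING SUBJETS

This section contains the positive results. We begin with a lower bound valid in every dimension.

**Theorem 3.1.** *Let $B$ be an open ball. If $f$ is locally Lipschitz, then $\mathcal H^1(D(f)\cap B)>0$. If $f\in C^{1,\omega}$, then $\mathcal H^{h_\omega}(D(f)\cap B)>0$.*

*Proof.* We treat both cases together, putting $\omega\equiv1$ in the first. There is a $K$ such that the first components of Fréchet subjets at any $y_1,y_2\in B$ differ by at most $K\omega(\|y_1-y_2\|)$. Changing $f$ outside $B$, we may assume it $L$-Lipschitz on $X$, with $L>0$.

If $B\subset D(f)$ there is nothing to prove, since $h_\omega(t)\ge\omega(1)^{n-1}t^n$ for $t\le1$. Otherwise, by Proposition 2.1, $\mu_f<0$ on some ball $B(z,2r)\subset B$. Take $\tau=r/L$ and $G=\Omega_\tau\cap B(z,r)$. By Lemma 2.2, $T(G)\subset D(f)\cap B(z,2r)$ and $\lambda(\nabla^2f_\tau)<0$ on $G$. The positive semidefinite matrix $\nabla^2\sigma_\tau=I-\tau\nabla^2f_\tau$ therefore has trace greater than $1$ on $G$.

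Let $E$ be a closed set of diameter $d\le1$, and let $G_E=G\cap T^{-1}(E)$. Since $x=T(x)+\tau\nabla f_\tau(x)$, we have
$$\operatorname{diam}G_E\le d+\tau K\omega(d)\le K'\omega(d),$$
with $K'$ independent of $E$. On a line parallel to the $i$-th axis, the right derivative of $\sigma_\tau$ is nondecreasing. At the points of $G_E$ it equals $T_i$ and has derivative $\partial_{ii}\sigma_\tau$. So the integral of $\partial_{ii}\sigma_\tau$ over the part of $G_E$ on this line is at most $d$. By Fubini's theorem,
$$|G_E|\le\sum_{i=1}^n\int_{G_E}\partial_{ii}\sigma_\tau\le nd\,(K'\omega(d))^{n-1}.$$
Hence every countable cover of $D(f)\cap B$ by closed sets of diameters $d_j\le1$ satisfies $\sum h_\omega(d_j)\ge|G|/(nK'^{\,n-1})$. $\square$

On the line much more is true.

**Proposition 3.2.** *Let $n=1$. Then $D(f)$ has full measure for every locally Lipschitz $f$. If $f_1,f_2$ are of class $C^1$, then (1) holds almost everywhere.*

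*Proof.* The complement of the open set $\{\mu_f<0\}$ lies in $D(f)$. On each component of this open set, $f$ minus an affine function never has a local minimum. So $f$ is concave there, and has a second order expansion almost everywhere.

If $f$ is $C^1$, Proposition 2.1 gives $\bar\partial^2f(x)=\{f'(x)\}\times\{a\in\mathbb R:a\le\mu_f(x)\}$. By the fuzzy sum rule ([11], Theorem 3.1), for $(u^*,A)\in\partial^2_-(f_1+f_2)(u)$ and $\varepsilon>0$ there are $u_i\in B(u,\varepsilon)$ and $(u_i^*,A_i)\in\partial^2_-f_i(u_i)$ with $A_1+A_2\ge A-\varepsilon I$. For $n=1$ this yields $\mu_{f_1+f_2}\le\mu_{f_1}+\mu_{f_2}$ on $D(f_1)\cap D(f_2)$, which is (1) on that set. $\square$

In the plane there is a regularity result for saddle functions.

**Theorem 3.3.** *Let $n=2$, let $f$ be locally Lipschitz, and suppose that $\mu_f\le-1$ and $\mu_{-f}\le-1$ on an open set $U$. Then $\partial^2_-f(x)$ and $\partial^2_-(-f)(x)$ are nonempty for almost every $x\in U$.*

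The statement is local, and it is invariant under replacing $f$ by $r^{-2}f(x_0+r\,\cdot)$. So we may assume that $U=B(0,5)$ and that $f$ is $L$-Lipschitz on $X$, with $L\ge1$, and prove the conclusion in $B(0,1)$. The hypothesis implies that
$$f-q\ \text{ has no local extremum in }U\text{ if }q\text{ is quadratic and }\|\nabla^2q\|<1.\tag{3}$$
The proof rests on a count of saddle points.

**Lemma 3.4.** *For $\|p\|\le L$ let $Z_p$ be the set of $z\in B(0,2)$ such that $(p,A)\in\partial^2_-f(z)$ for some $A$ with $\Lambda(A)>1$. Then $Z_p$ has at most $N$ elements, where $N$ depends only on $L$.*

*Proof.* Let $g=f-(p|\cdot)$, and let $S$ be the boundary of $B(0,4)$. For $z\in Z_p$ put
$$u^\pm(x)=g(x)-g(z)\mp\tfrac14\|x-z\|^2.$$
By (3), no component of $\{u^+>0\}$ or of $\{u^-<0\}$ is contained in $B(0,4)$. So each point of $B(0,4)$ lying in one of these open sets can be joined to $S$ by a polygonal path in that set.

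Choose a unit vector $v$ with $(Av|v)>1$. Then $u^+(z+tv)>0$ for $0<|t|\le t_0$, with some $t_0<1$. Prolong the segment $[z-t_0v,z+t_0v]$ at both ends, inside $\{u^+>0\}$, until it first reaches $S$. We get a path $\gamma_z$ with $g>g(z)$ on $\gamma_z\setminus\{z\}$. It meets a small disc centered at $z$ only in one passage along a diameter. If we close $\gamma_z$ by an arc of $S$, the winding numbers about the two open half discs $\Delta_1,\Delta_2$ differ by one. Hence $\Delta_1$ and $\Delta_2$ lie in different components of $B(0,4)\setminus\gamma_z$.

We claim that each $\Delta_i$ contains points arbitrarily near $z$ at which $u^-<0$. Suppose not. In suitable coordinates $z=0$, $v=(1,0)$, and $u^-\ge0$ on $H=\{\|x\|\le r,\ x_2\ge0\}$ for a small $r>0$. For $0<\varepsilon<r/12$ the function
$$k(x)=g(x)-g(0)+\tfrac13\|x\|^2-\varepsilon x_2$$
is nonnegative on the boundary of $H$, hence on $H$ by (3). For $x$ near $0$ with $x_2<0$, the subjet inequality and $A_{11}>0$ give
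$$k(x)\ge\tfrac12(Ax|x)+\varepsilon|x_2|\ge|x_2|\,(\varepsilon-2\|A\|\,\|x\|)\ge0.$$
So $k$ has a local minimum at $0$, contrary to (3). The claim follows.

Now fix a cover of the closure of $B(0,3)$ by $N_0$ open discs in $B(0,4)$ of diameter less than $1/(8L)$. Let $O_z=\{x\in B(0,4):g(x)<g(z)\}$. From each point given by the claim, follow a path in $\{u^-<0\}$ until its distance from $z$ is $1$. At the endpoint $g<g(z)-\frac14$. As $g$ is $2L$-Lipschitz, any disc of the cover containing the endpoint lies in $O_z$. Since the cover is finite, it has discs $W_1,W_2\subset O_z$ such that $W_i$ is joined within $O_z$ to points of $\Delta_i$ arbitrarily near $z$.

The set $O_z$ misses $\gamma_z$, so $W_1$ and $W_2$ lie in different components of $B(0,4)\setminus\gamma_z$. On the other hand they lie in one connected subset of $O_z\cup\{z\}$. Suppose distinct $z,z'\in Z_p$ give the same pair $(W_1,W_2)$, with $g(z')\le g(z)$. Then $O_{z'}\cup\{z'\}$ misses $\gamma_z$ and connects $W_1$ to $W_2$, which is impossible. Thus we can take $N=N_0^2$. $\square$

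*Proof of Theorem 3.3.* Let $\tau<1/L$ and $G=\Omega_\tau\cap B(0,1)$. By Lemma 2.2, $T(G)\subset B(0,1+\tau L)$ and $\lambda(\nabla^2f_\tau)\le-1$ on $G$. The maps $\nabla f_\tau$ and $T$ are differentiable relative to $\Omega_\tau$, so they are Lipschitz on each of countably many measurable pieces of it, and the area formula applies to them ([9], 3.1.8 and 3.2.5).

Let $G'=\{x\in G:\Lambda(\nabla^2f_\tau(x))>\tau^{-1/2}\}$. If $x\in G'$ and $\nabla f_\tau(x)=p$, then $x-\tau p\in Z_p$. So $\nabla f_\tau$ is at most $N$-to-one on $G'$, and
$$\tau^{-1/2}|G'|\le\int_{G'}|\det\nabla^2f_\tau|\le N\pi L^2.$$
On $G\setminus G'$ we have $\nabla^2\sigma_\tau\ge(1-\sqrt\tau)I$. The map $T$ is injective there, because a convex function is affine between two points with the same gradient. Hence
$$|T(G\setminus G')|\ge(1-\sqrt\tau)^2\,\pi\,(1-NL^2\sqrt\tau).$$
This measurable subset of $B(0,1+\tau L)$ consists of points where $\partial_-^2f$ is nonempty. Letting $\tau\to0$ proves the assertion for $f$, and the same argument applies to $-f$. $\square$

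**Corollary 3.5.** *Let $n=2$. If $f$ is locally Lipschitz, then $D(f)\cup D(-f)$ has full measure and $D(f)\cap D(-f)$ is dense. If $f$ is $C^1$, then (1) holds for $f_1=f$, $f_2=-f$ on a dense set.*

*Proof.* The sets $U_\pm=\{\mu_{\pm f}<-1\}$ are open, and the complement of $U_\pm$ lies in $D(\pm f)$. By Theorem 3.3 almost all of $U_+\cap U_-$ lies in both domains. This gives the first assertion.

Suppose a disc $B$ misses $D(f)\cap D(-f)$. Then $B\subset U_+\cup U_-$, and the open set $B\cap U_+\cap U_-$ is null, hence empty. By connectedness $B$ misses one of the two sets, say $U_-$. Then $B\subset D(-f)$, while $B$ meets $D(f)$ by Theorem 3.1, a contradiction.

Now let $f$ be $C^1$ and $x\in D(f)\cap D(-f)$. The sets
$$\mathcal A_\pm=\{A:\pm(\nabla f(x),A)\in\bar\partial^2(\pm f)(x)\}$$
are closed and nonempty, and (1) holds at $x$ exactly when they meet. If they do not, the connected space $L_s(X)$ contains an $A_0$ outside both. For $g=f-\frac12(A_0\,\cdot|\cdot)$, Proposition 2.1 gives $\mu_g(x)<0$ and $\mu_{-g}(x)<0$. Theorem 3.3, applied to a multiple of $g$, shows that
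$$f(u+v)=f(u)+(\nabla f(u)|v)+O(\|v\|^2)$$
for almost every $u$ near $x$. By the generalized Stepanov theorem ([3], [12]), a function with this property almost everywhere in an open set has a second order expansion almost everywhere in that set. At such points (1) holds. $\square$

## 4. ADMISSIBLE PERTURBATIONS AND CORRUGATED CHARTS

In this section $n\ge2$, the modulus $\omega$ satisfies (2), and $\varepsilon\in(0,1]$ and $M>0$ are arbitrary. Let $\mathcal P$ be the space of $\mathbb Z^n$-periodic $C^\infty$ functions, with the norm $\|\varphi\|_\omega=\sup|\varphi|+\sup\|\nabla\varphi\|+[\nabla\varphi]_\omega$. Considering separately distances below and above $r$, we see that
$$\|\nabla\varphi\|\le a,\quad\|\nabla^2\varphi\|\le a/r\quad\Longrightarrow\quad[\nabla\varphi]_\omega\le2a/\omega(r).\tag{4}$$
By (2) and (4), *functions which tend to zero in $C^1$ with uniformly bounded Hessians tend to zero in the norm $\|\cdot\|_\omega$.*

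**Definition 4.1.** A function $\varphi\in\mathcal P$ is *$\varepsilon$-admissible* for $f\in\mathcal P$ if $\|\varphi\|_\omega\le\varepsilon$ and $\lambda(\nabla^2(f+\varphi))\le\lambda(\nabla^2f)+\varepsilon$ everywhere.

Under successive admissible perturbations the parameters add up. If $f_k-f_{k-1}$ is $\varepsilon_k$-admissible for $f_{k-1}$ and $\sum\varepsilon_k\le1$, then $(f_k)$ converges to some $f\in C^{1,\omega}$, and by Proposition 2.1(b)
$$\mu_f\le\lambda(\nabla^2f_k)+1\quad\text{for every }k.\tag{5}$$

We use two building blocks. For $0<\delta\le\frac18$ let $J_\delta=\{t:\operatorname{dist}(t,\mathbb Z)\le\delta\}$. Take a smooth $1$-periodic function $b$ with values in $[0,2]$, equal to $2$ on $J_\delta$ and to $0$ off $J_{2\delta}$. Let $\theta_\delta$ be the periodic solution of $\theta_\delta''=\int_0^1b-b$ with $\theta_\delta(0)=0$. Then $|\theta_\delta|,|\theta_\delta'|\le16\delta$ and
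$$-2\le\theta_\delta''\le8\delta,\qquad\theta_\delta''\le-1\ \text{ on }J_\delta,\qquad\theta_\delta''\ge4\delta\ \text{ off }J_{2\delta}.\tag{6}$$

Next, let $\chi$ be a smooth compactly supported function, $P:X\to\mathbb R^m$ a matrix with orthonormal rows, and $\Psi$ a smooth periodic function on $\mathbb R^m$, called the *profile*. For $0<\ell\le1$ the function $\psi(x)=\chi(x)\ell^2\Psi(Px/\ell)$ satisfies
$$|\psi|+\|\nabla\psi\|=O(\ell),\qquad\nabla^2\psi(x)=\chi(x)\,P^*\nabla^2\Psi(Px/\ell)P+O(\ell).\tag{7}$$
The constants depend only on $\chi$ and on $\sup(|\Psi|+\|\nabla\Psi\|)$. The main term of the Hessian vanishes on $\ker P$.

The first lemma makes the regions where we cut off harmless.

**Lemma 4.1.** *Let $f\in\mathcal P$. There are a division of $[0,1]^n$ into finitely many closed cubes $Q$, unit vectors $e_Q$, functions $\chi_Q\in C_c^\infty(\operatorname{int}Q)$ with values in $[0,1]$, and $g\in\mathcal P$ with $\|g-f\|_\omega\le\varepsilon$, such that for $x\in Q$*
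$$(\nabla^2g(x)e_Q|e_Q)\le\lambda(\nabla^2f(x))+\varepsilon,\tag{8}$$
$$(\nabla^2g(x)e_Q|e_Q)\le-M-1\quad\text{if }\chi_Q(x)<1.\tag{9}$$

*Proof.* If the side $1/N$ of the cubes is small, we can choose unit vectors $e_Q$ with no zero coordinate such that $(\nabla^2f\,e_Q|e_Q)\le\lambda(\nabla^2f)+\varepsilon/2$ on $Q$. Let $c>0$ be the least of the squares of their coordinates, and let $K=(M+2+\sup\|\nabla^2f\|)/c$. Put
$$g(x)=f(x)+KN^{-2}\sum_{i=1}^n\theta_\delta(Nx_i).$$
For small $\delta$ we have $\|g-f\|_\omega\le\varepsilon$ and $8K\delta\le\varepsilon/2$, which gives (8). Within distance $\delta/N$ of the boundary of $Q$, one of the numbers $\theta_\delta''(Nx_i)$ is at most $-1$, so that $(\nabla^2(g-f)e_Q|e_Q)\le-Kc+1$. It remains to take $\chi_Q=1$ on the rest of $Q$. $\square$

Given these data, matrices $P_Q$ with orthonormal rows orthogonal to $e_Q$, and a profile $\Psi$, we denote by $\psi[\Psi]$ the periodic extension of $\sum_Q\chi_Q(x)\ell^2\Psi(P_Qx/\ell)$. Suppose that $\|\psi[\Psi]\|_\omega$ and the error in the Hessian in (7) are at most $\varepsilon$. Testing with $e_Q$, we get
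$$\begin{gathered}g-f+\psi[\Psi]\ \text{ is }2\varepsilon\text{-admissible for }f,\\ \lambda(\nabla^2(g+\psi[\Psi]))\le-M\ \text{ on }Q\cap\{\chi_Q<1\}.\end{gathered}\tag{10}$$

**Lemma 4.2.** *Let $f\in\mathcal P$, and let $h$ be a gauge with $\liminf_{t\to0}h(t)/h_\omega(t)=0$. There is a $2\varepsilon$-admissible $\varphi$ for $f$ such that the set $\{x\in[0,1]^n:\lambda(\nabla^2(f+\varphi)(x))>-M\}$ has a finite cover $(E_j)$ with $\sum h(\operatorname{diam}E_j)\le\varepsilon$.*

*Proof.* On $\mathbb R^{n-1}$ let $d(y)=\operatorname{dist}(y,\pi\mathbb Z^{n-1})$, $\rho(y)=(\sum\sin^2y_i)^{1/2}$ and $\Psi=1-e^{-\rho}$. We claim that there is a $c>0$ such that $\lambda(\nabla^2\Psi)\le-c$ wherever $d>0$.

Denote by primes the derivatives at $y$ along a fixed vector $v$, so that $\Psi''=e^{-\rho}(\rho''-\rho'^2)$. If some $\cos y_i$ vanishes, take for $v$ the $i$-th basis vector; then $\rho'=0$ and $\rho\rho''=-1$. Otherwise take $v_i=\tan y_i$ for all $i$; then $\rho'=\rho$ and $\rho\rho''=-\sum\sin^2y_i\tan^2y_i$, so $\Psi''\le-e^{-\rho}\rho^2$. Thus $\lambda(\nabla^2\Psi)$ is negative on $\{d>0\}$. As $d\to0$ we have $\rho/\|v\|\to1$, so its upper limit is at most $-1$. Continuity and periodicity give the claim.

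We also have $0\le\Psi\le d$, $\|\nabla\Psi\|\le1$ and $\|\nabla^2\Psi\|\le C/d$. Let $\eta$ be smooth, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. For $\delta\le1$ the profile $\Psi_\delta=\eta(d/\delta)\Psi$ is smooth, is bounded in $C^1$ uniformly in $\delta$, and satisfies $\|\nabla^2\Psi_\delta\|\le C/\delta$.

Apply Lemma 4.1, let the rows of $P_Q$ span $e_Q^\perp$, and put $a=(M+1+\sup\|\nabla^2g\|)/c$. For $\gamma,r>0$ set
$$\ell=\gamma\,\omega(r),\qquad\delta=r/\ell,\qquad\psi=\psi[a\Psi_\delta].$$
For fixed $\gamma$, both $\ell$ and $\delta$ tend to $0$ with $r$. Once they are at most $1$, (7) gives $|\psi|+\|\nabla\psi\|\le C\ell$ and $\|\nabla^2\psi\|\le C\ell/r$, with $C$ independent of $\gamma$ and $r$. By (4), $[\nabla\psi]_\omega\le2C\gamma$. Fix $\gamma=\varepsilon/(4C)$. Then (10) applies for all small $r$, and we put $\varphi=g-f+\psi$.

If $\chi_Q(x)=1$ and $d(P_Qx/\ell)>\delta$, then (7) and the choice of $a$ give $\lambda(\nabla^2(f+\varphi)(x))\le-M$. The remaining points of $Q$ with $\chi_Q=1$ lie within distance $r$ of one of $O(\ell^{1-n})$ lines parallel to $e_Q$. They are covered by $O(\ell^{1-n}r^{-1})$ sets of diameter at most $r$. The resulting sum is $O(\gamma^{1-n}h(r)/h_\omega(r))$, which is at most $\varepsilon$ for a suitable small $r$. $\square$

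We turn to pairs of functions.

**Lemma 4.3.** *Let $f_1,f_2\in\mathcal P$ and $z\in X$. Each of the following properties can be obtained with functions $\varphi_i$ which are $2\varepsilon$-admissible for $f_i$, $i=1,2$:*

(a) *$\min_i\lambda(\nabla^2(f_i+\varphi_i))\le-M$ everywhere;*

(b) *$\nabla^2(f_1+\varphi_1+f_2+\varphi_2)(z)\ge MI$.*

*Proof.* (a) Apply Lemma 4.1 to $f_2$, and let $P_Q=(\xi_Q|\cdot)$ with a unit vector $\xi_Q\perp e_Q$. Let $a=M+1+\sup\|\nabla^2f_1\|+\sup\|\nabla^2g\|$ and $\delta=\varepsilon/(16a)$. Put
$$\varphi_1=\psi[a\theta_{2\delta}],\qquad\varphi_2=g-f_2+\psi[-a\theta_\delta/(4\delta)].$$
By (6) and (7), $\nabla^2\varphi_1\le(\varepsilon+O(\ell))I$. So for small $\ell$ the function $\varphi_1$ is $2\varepsilon$-admissible, and (10) applies to $\varphi_2$. This settles the points where $\chi_Q<1$. Where $\chi_Q=1$ we test with $\xi_Q$. By (6), the required bound holds for $i=1$ if $(\xi_Q|x)/\ell\in J_{2\delta}$, and for $i=2$ otherwise.

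(b) We may assume $z=0$. Choose nonparallel unit vectors $v_1,v_2$ and $r<\frac12$ such that $(\nabla^2f_i\,v_i|v_i)\le\lambda(\nabla^2f_i)+\varepsilon$ on $B(0,r)$. Take $\chi\in C_c^\infty(B(0,r))$ with $\chi(0)=1$, matrices $P_i$ whose rows form an orthonormal basis of $v_i^\perp$, and the profile $\Psi(y)=a\sum(1-\cos y_j)$. Let $\varphi_i$ be the periodic extension of $\chi(x)\ell^2\Psi(P_ix/\ell)$. Then
$$\nabla^2(\varphi_1+\varphi_2)(0)=a(P_1^*P_1+P_2^*P_2)\ge a\,(1-|(v_1|v_2)|)\,I.$$
Fix $a$ large enough to give (b). By (7), tested with $v_i$, the function $\varphi_i$ is $2\varepsilon$-admissible for small $\ell$. $\square$

To treat $f$ and $-f$ we must preserve a convex and a concave direction together, and Lemma 4.1 is no longer of use. For the rest of the section let $n=3$, with standard basis $e_1,e_2,e_3$.

**Definition 4.2.** A *chart* is a smooth diffeomorphism $\Phi$ of $X$ such that $\Phi-\mathrm{id}$ is $\mathbb Z^3$-periodic. For $f\in\mathcal P$ and $i=1,2$ we set
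$$q_i[f,\Phi]=\frac{(\nabla^2f\,E_i|E_i)}{\|E_i\|^2},\qquad\text{where }E_i=(\partial_i\Phi)\circ\Phi^{-1}.$$

**Lemma 4.4.** *There are $\varphi\in\mathcal P$ and a chart $\Theta$ such that $\|\partial_i\Theta-e_i\|\le\varepsilon$ for $i=1,2$, and such that the functions $r_i=((\nabla^2\varphi\circ\Theta)\,\partial_i\Theta|\partial_i\Theta)$ satisfy everywhere*
$$r_1\ge-\varepsilon,\qquad r_2\le\varepsilon,\qquad\max(r_1,-r_2)\ge M.$$

*Proof.* The substitution
$$(\varphi,\Theta)\mapsto(\ell^2\varphi(\cdot/\ell),\ \ell\,\Theta(\cdot/\ell))\tag{11}$$
preserves all the inequalities, so we may work with period $2\pi$. Write the coordinates as $(s,t,y)$.

By (6), a rescaled multiple $w$ of $-\theta_\delta$, with $\delta=1/(8M+8)$, is $\pi$-periodic and satisfies $w''\ge-1$ everywhere and $w''(s)\ge M+1$ when $|\sin s|\le\beta:=\sin\pi\delta$. Put $K=8(M+2)/\beta^2$ and $\gamma=1/(32K)$. Choose smooth $2\pi$-periodic functions $b_1,b_2$ of $y$, with values in $[0,1]$, such that
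$$b_1=\begin{cases}1&\text{if }\cos y\le\gamma,\\0&\text{if }\cos y\ge2\gamma,\end{cases}\qquad b_2=\begin{cases}0&\text{if }\cos y\le0,\\1&\text{if }\cos y\ge\gamma.\end{cases}$$
For a positive integer $N$ let
$$\varphi=\cos y+\tfrac1{16}\cos s\,\sin2y+w(s)-N^{-2}w(Nt),$$
$$V_1=(1,0,Kb_1(y)\sin s),\qquad V_2=(0,1,8Kb_2(y)\sin Nt).$$
Write $c=\cos y$ and $\rho=1+\frac12\cos s\sin y\in[\frac12,\frac32]$. Then $\varphi_{yy}=-\rho c$, $2\varphi_{sy}=(\frac14-\frac12c^2)\sin s$ and $\varphi_{ss}\ge w''(s)-1$. Hence $p_i:=(\nabla^2\varphi\,V_i|V_i)$ satisfy
$$p_1\ge w''(s)-1+Kb_1\sin^2s\,\big[\tfrac14-\tfrac12c^2-Kb_1\rho c\big],$$
$$p_2=-w''(Nt)-64K^2b_2^2\,\rho c\,\sin^2Nt.$$
If $c\le0$, then $b_1=1$ and the bracket is at least $\frac14$. If $0\le c\le2\gamma$, it is at least $\frac14-2Kc\ge\frac18$. If $c\ge2\gamma$, then $b_1=0$. So $p_1\ge-2$ everywhere, and clearly $p_2\le1$ everywhere. Moreover, by the choice of $w$ and $K$,
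$$p_1\ge w''(s)-1+\tfrac K8\sin^2s\ge M\quad\text{if }c\le\gamma,$$
$$p_2\le-w''(Nt)-K\sin^2Nt\le-M\quad\text{if }c\ge\gamma.$$

The fields $V_1,V_2$ do not commute, but for large $N$ they are close to coordinate fields. Let $F^\tau$ be the flow of the equation $\dot y=b_1(y)$, and set
$$u=F^{-K\cos s}(y),\qquad\Theta(s,t,y)=\big(s,\ t,\ u-8KN^{-1}b_2(u)\cos Nt\big).$$
Then $\Theta-\mathrm{id}$ is periodic. For large $N$ the last component has positive derivative in $y$, so $\Theta$ is a diffeomorphism. Since $\partial_su=Kb_1(u)\sin s$, we have $\partial_i\Theta=V_i\circ\Theta+O(1/N)$ uniformly, for $i=1,2$. As $\nabla^2\varphi$ and $V_i$ are bounded independently of $N$, for large $N$ we obtain
$$r_1\ge-3,\qquad r_2\le3,\qquad\max(r_1,-r_2)\ge M-1.$$
Carrying this out with $3M/\varepsilon+1$ in place of $M$ and multiplying $\varphi$ by $\varepsilon/3$ gives the required inequalities for $r_1,r_2$.

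Finally let $R(s,t,y)=(s,t,my)$, with $m$ a large integer, and replace $(\varphi,\Theta)$ by $(\varphi\circ R,\ R^{-1}\circ\Theta\circ R)$. This replaces $r_i$ by $r_i\circ R$. For $i=1,2$ the vector $\partial_i\Theta-e_i$ is parallel to $e_3$, so the supremum of its norm is divided by $m$. $\square$

**Lemma 4.5.** *Given $f\in\mathcal P$ and a chart $\Phi$, there are $\tilde f\in\mathcal P$ with $\|\tilde f-f\|_\omega\le\varepsilon$ and a chart $\tilde\Phi$ such that $q_i=q_i[f,\Phi]$ and $\tilde q_i=q_i[\tilde f,\tilde\Phi]$ satisfy everywhere*
$$\tilde q_1\ge q_1-\varepsilon,\qquad\tilde q_2\le q_2+\varepsilon,\qquad\max(\tilde q_1,-\tilde q_2)\ge M.$$

*Proof.* Take $(\varphi,\Theta)$ from Lemma 4.4 with parameters $\varepsilon'\le\frac12$ and $M'$. Let $(\varphi_\ell,\Theta_\ell)$ be its image under (11), where $1/\ell$ is an integer. Put
$$\tilde f=f+\varphi_\ell\circ\Phi^{-1},\qquad\tilde\Phi=\Phi\circ\Theta_\ell.$$
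At $x=\Phi(z)$ the old coordinate fields are $\Phi'(z)e_i$. The new ones are $\Phi'(z)v_i$, where $v_i=\partial_i\Theta_\ell(\Theta_\ell^{-1}(z))$ is within $\varepsilon'$ of $e_i$. Since $\nabla\varphi_\ell=O(\ell)$, the chain rule gives
$$\tilde q_i(x)=q_i(x)+O(\varepsilon')+\frac{(\nabla^2\varphi_\ell(z)v_i|v_i)}{\|\Phi'(z)v_i\|^2}+O(\ell).$$
The constant in $O(\varepsilon')$ depends only on $(f,\Phi)$, and the denominator lies between positive constants which depend only on $\Phi$. The two numerators are the values of $r_1$ and $r_2$ at one and the same point. So the three inequalities hold if we first choose $\varepsilon'$ small and $M'$ large, and then $\ell$ small. As $\ell\to0$, the function $\tilde f-f$ tends to zero in $C^1$ with bounded Hessian, hence also in the norm $\|\cdot\|_\omega$. $\square$

## 5. THE MAIN RESULTS

The first theorem shows that the gauge in Theorem 3.1 is exact.

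**Theorem 5.1.** *Let $n\ge1$, let $\omega$ be a modulus and let $h$ be a gauge. Then $\mathcal H^h(D(f))>0$ for every $f\in C^{1,\omega}$ if and only if*
$$\liminf_{t\to0}\frac{h(t)}{t\,\omega(t)^{n-1}}>0.$$

**Corollary 5.2.** *For $0<\alpha<1$, the least Hausdorff dimension of $D(f)$ over $f\in C^{1,\alpha}$ is $1+(n-1)\alpha$. Over locally Lipschitz functions, or over $C^1$ functions, it is $1$. If $n\ge2$ and $\omega$ satisfies (2), some $f\in C^{1,\omega}$ has an empty limiting subjet almost everywhere.*

*Proof.* The lower bounds follow from Theorem 3.1. To attain them, apply Theorem 5.1 with $h(t)=h_\omega(t)/\log(1/t)$ near $0$, where $\omega(t)=t^\alpha$ in the first case and $\omega(t)=1/\log(1/t)$ near $0$ in the second. For the last assertion take $h(t)=t^n$. $\square$

*Proof of Theorem 5.1.* The condition is sufficient by Theorem 3.1. Suppose the lower limit is zero. If $n=1$ or (2) fails, then $\liminf h(t)/t^n=0$, and $\mathcal H^h(X)=0$.

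Otherwise start from $f_0=0$, and obtain $f_k$ from $f_{k-1}$ by Lemma 4.2 with $\varepsilon=2^{-k-1}$ and $M=k$. Let $f$ be the limit, and let $Y_k=\{x\in[0,1]^n:\lambda(\nabla^2f_k(x))>-k\}$. By (5) and Proposition 2.1, each point of $D(f)\cap[0,1]^n$ belongs to $Y_k$ for all large $k$. The set $\bigcup_{k\ge j}Y_k$ has a cover with $\sum h(\operatorname{diam}E_i)\le2^{-j}$, and the diameters in this cover tend to zero uniformly as $j\to\infty$. Hence $\mathcal H^h(D(f)\cap[0,1]^n)=0$, and periodicity completes the proof. $\square$

We now come to the sum rule. If (2) fails, it holds at all points for all pairs in $C^{1,\omega}$, by [11], Corollary 5.3. If $n=1$, it holds almost everywhere for $C^1$ pairs, by Proposition 3.2. In every remaining case it may hold nowhere.

**Theorem 5.3.** *Let $n\ge2$ and let the modulus $\omega$ satisfy (2). There are $f_1,f_2\in C^{1,\omega}$ such that, for every $x\in X$,*
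$$\bar\partial^2(f_1+f_2)(x)=\{\nabla(f_1+f_2)(x)\}\times L_s(X),\qquad\bar\partial^2f_1(x)+\bar\partial^2f_2(x)=\emptyset.$$

*Proof.* Let $(z_k)_{k\ge1}$ be dense in $X$. Starting from $f_{1,0}=f_{2,0}=0$, we construct $f_{i,k}\in\mathcal P$ and numbers $\eta_k>0$ by induction. Put $\varepsilon_k=2^{-k}\min(1,\eta_1,\dots,\eta_{k-1})$. Apply part (a) and then part (b) of Lemma 4.3, with $\varepsilon=\varepsilon_k/4$, $M=k+1$ and $z=z_k$. We get functions $f_{i,k}$ such that $f_{i,k}-f_{i,k-1}$ is $\varepsilon_k$-admissible for $f_{i,k-1}$ and, with $s_k=f_{1,k}+f_{2,k}$,
$$\min_i\lambda(\nabla^2f_{i,k})\le-k\ \text{ on }X,\qquad\nabla^2s_k(z_k)\ge(k+1)I.$$
Let $p_k$ be the quadratic polynomial with Hessian $kI$ which agrees with $s_k$ to first order at $z_k$. Choose $r_k\in(0,1/k]$ and $\eta_k>0$ such that $s_k-p_k\ge3\eta_k$ on the boundary of $B(z_k,r_k)$. This completes the induction.

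Let $f_i=\lim_kf_{i,k}$ and $s=f_1+f_2$. By (5), $\min(\mu_{f_1},\mu_{f_2})\le1-k$ for all $k$. So $D(f_1)\cap D(f_2)=\emptyset$, which is the second equality.

Also $|s-s_k|\le2\sum_{j>k}\varepsilon_j\le\eta_k$. Hence $s-p_k$ has a local minimum at some $u_k\in B(z_k,r_k)$, and $(\nabla s(u_k),kI)\in\partial^2_-s(u_k)$. Every $x$ is a cluster point of $(u_k)$, and every $A$ satisfies $A\le kI$ for large $k$. This gives the first equality. $\square$

For a function and its negative the threshold is one dimension higher.

**Theorem 5.4.** (a) *Let $n\ge3$ and let the modulus $\omega$ satisfy (2). There is an $f\in C^{1,\omega}$ with $D(f)\cap D(-f)=\emptyset$. In particular (1) fails at every point for $f_1=f$, $f_2=-f$.*

(b) *If $n\le2$ and $f$ is of class $C^1$, then (1) holds for $f_1=f$, $f_2=-f$ on a dense set.*

Recall [4] that $f$ is a *viscosity solution* of $F(x,\nabla^2f)=c$ if $F(x,A)\ge c$ whenever $(x^*,A)\in\partial_-^2f(x)$, and $F(x,-A)\le c$ whenever $(x^*,A)\in\partial^2_-(-f)(x)$. The function $F$ is *degenerate elliptic* if it is nonincreasing in $A$.

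**Corollary 5.5.** *Let $n\ge3$ and let $\omega$ satisfy (2). There are $f\in C^{1,\omega}$ and a continuous degenerate elliptic $F:X\times L_s(X)\to[0,1]$ such that $f$ is a viscosity solution of $F(x,\nabla^2f)=c$ for every $c\in[0,1]$. If $n\le2$ and $F$ is continuous, no $C^1$ function is a viscosity solution for two values of $c$.*

*Proof.* For a $C^1$ function $f$ consider the nonempty closed sets
$$\Gamma_\pm=\{(x,A):\pm(\nabla f(x),A)\in\bar\partial^2(\pm f)(x)\}.$$
For the function of Theorem 5.4(a) they are disjoint. Let $d_\pm$ be the distances to them. Since $\Gamma_+$ is stable under decreasing $A$ and $\Gamma_-$ under increasing $A$, the function $d_+$ is nondecreasing and $d_-$ is nonincreasing in $A$. So $F=d_-/(d_++d_-)$ is continuous and degenerate elliptic. It equals $1$ on $\Gamma_+$ and $0$ on $\Gamma_-$, as required.

If $n\le2$, the two sets have a common point by Theorem 5.4(b), and by continuity $F$ must equal $c$ at that point. $\square$

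*Proof of Theorem 5.4.* Part (b) is contained in Proposition 3.2 and Corollary 3.5.

For (a) it suffices to treat $n=3$. Indeed, if we add variables on which $f$ does not depend, any limiting subjet of the new function or of its negative restricts to one of $f$ or of $-f$.

Start from $f_0=0$ and $\Phi_0=\mathrm{id}$. Obtain $(f_k,\Phi_k)$ from $(f_{k-1},\Phi_{k-1})$ by Lemma 4.5 with $\varepsilon=2^{-k}$ and $M=k$. Then $(f_k)$ converges to some $f\in C^{1,\omega}$. Writing $q_{i,k}=q_i[f_k,\Phi_k]$, we have for $j\ge k$
$$\lambda(\nabla^2f_j)\le q_{2,j}\le q_{2,k}+1,\qquad\lambda(-\nabla^2f_j)\le-q_{1,j}\le-q_{1,k}+1.$$
Proposition 2.1(b) gives
$$\min(\mu_f,\mu_{-f})\le1-\max(q_{1,k},-q_{2,k})\le1-k$$
for every $k$. So at each point one of $\mu_f$, $\mu_{-f}$ equals $-\infty$. $\square$

## 6. COMPARISON WITH EARLIER WORK

The Fréchet subjet, and with it the limiting subjet, is nonempty on a dense set ([4]; see also [7], Section 3). This is the only earlier general lower bound on $D(f)$ known to us. The Fréchet subjet is nonempty exactly where the proximal subdifferential is. Benoist [1] and Borwein, Girgensohn and Wang [2] constructed Lipschitz functions on the line for which that set is countable. By Proposition 3.2, those functions still have limiting subjets almost everywhere. Theorem 3.1 shows that the domain of the limiting subjet of a Lipschitz function is never as small as in their examples.

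The qualification condition of [11] was weakened by Eberhard and Wenczel [8]. Theorem 5.3 limits all such improvements: if $n\ge2$ and $\omega$ satisfies (2), then any condition sufficient for (1) is violated at every point by some pair in $C^{1,\omega}$. This includes pairs which belong to all the classes $C^{1,\alpha}$, $\alpha<1$, at once.

The closest earlier result is due to Tran and Yu [14]. They construct a continuous function on a square whose first order subdifferential and superdifferential have closed disjoint graphs, lying over a countable union of segments. They deduce that one function can solve a Hamilton–Jacobi equation for an interval of right-hand sides, which answers a question recorded in [4], Remark 2.5. For their function and its negative, (1) fails everywhere. The failure already occurs at order one, however, and this forces the function to be nowhere differentiable, so it cannot occur for Lipschitz functions.

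In Theorem 5.4(a) and Corollary 5.5 the gradient exists everywhere and has any prescribed modulus satisfying (2), so the failure is purely of order two. Corollary 3.5 shows that with this regularity a third dimension is necessary. When $F$ is uniformly continuous, the fuzzy sum rule excludes the behavior in Corollary 5.5; see Deville and El Haddad [5].

As for methods, measuring contact sets through the vertices of touching paraboloids is the classical Alexandrov–Bakelman–Pucci argument. Oscillating across a direction that must be preserved appears at order one in [14] and in the work of Donaire, Llorente and Nicolau [6] on the Zygmund class, where dimension one is also critical. The rapid corrugation which turns $V_1,V_2$ into coordinate fields in Lemma 4.4 is the basic device of convex integration [10].

## REFERENCES

[1] J. Benoist, *Intégration du sous-différentiel proximal: un contre exemple*, Canad. J. Math. **50** (1998), 242–265.

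[2] J. M. Borwein, R. Girgensohn and X. Wang, *On the construction of Hölder and proximal subderivatives*, Canad. Math. Bull. **41** (1998), 497–507.

[3] A. P. Calderón and A. Zygmund, *Local properties of solutions of elliptic partial differential equations*, Studia Math. **20** (1961), 171–225.

[4] M. G. Crandall, H. Ishii and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc. (N.S.) **27** (1992), 1–67.

[5] R. Deville and E. M. El Haddad, *The subdifferential of the sum of two functions in Banach spaces II. Second order case*, Bull. Austral. Math. Soc. **51** (1995), 235–248.

[6] J. J. Donaire, J. G. Llorente and A. Nicolau, *Differentiability of functions in the Zygmund class*, arXiv:1012.3545.

[7] A. Eberhard, Y. Luo and S. Liu, *On partial smoothness, tilt stability and the $\mathcal{VU}$-decomposition*, arXiv:1602.07768.

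[8] A. Eberhard and R. Wenczel, *On the calculus of limiting subhessians*, Set-Valued Anal. **15** (2007), 377–424.

[9] H. Federer, *Geometric Measure Theory*, Springer-Verlag, Berlin, 1969.

[10] M. Gromov, *Partial Differential Relations*, Springer-Verlag, Berlin, 1986.

[11] A. D. Ioffe and J.-P. Penot, *Limiting subhessians, limiting subjets and their calculus*, Trans. Amer. Math. Soc. **349** (1997), 789–807.

[12] M. Kocan and X.-J. Wang, *On the generalized Stepanov theorem*, Proc. Amer. Math. Soc. **125** (1997), 2347–2352.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[14] H. V. Tran and Y. Yu, *Pathological viscosity solutions of Hamilton–Jacobi equations*, arXiv:2610.05736.
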